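\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{discussion}{Discussion}

\begin{document}

\title{Maximum-Likelihood Error Floors of Random Non-Binary LDPC Codes in Polynomial Time below the BP Threshold, and the Limit of Cycle Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the error floors of random non-binary low-density parity-check (LDPC) codes can be lowered by the choice of edge labels and decoder. The field $\F_{2^m}$ is fixed, the degrees are bounded and at least two, and the channel is memoryless binary-input output-symmetric and strictly below the belief propagation threshold. Each symbol is multiplied by a known random nonzero element before transmission, which leaves the usual ensembles unchanged.
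First, for every rule of choosing labels, we give a decoder which runs in time polynomial in the length $N$ and $1/\epsilon$ and finds a maximum-likelihood codeword with probability at least $1-\epsilon$.
Next, for typical $(2,k)$-regular graphs with $k\ge3$ and $m\ge2$, we show that all zigzag cycles of weight up to $(1-o(1))\log_{k-1}N$ can be cancelled, and that no labelling does so up to $(1+o(1))\log_{k-1}N$.
Finally, for these graphs, we show that the least block error rate over all labellings and decoders is $N^{-\zeta+o(1)}$ with an explicit $\zeta>0$, and that this exponent is attained in polynomial time.
\end{abstract}

\section{Introduction}
Low-density parity-check (LDPC) codes are due to Gallager \cite{gallager}, and Davey and MacKay \cite{davey} demonstrated the gain from defining them over $\F_q$ with $q=2^m$. Such a code is the null space of a sparse matrix $H$ over $\F_q$ with $N$ columns. The nonzero entries of $H$ are the labels on the edges of the Tanner graph. Over large fields, the $(2,k)$-regular codes perform particularly well under belief propagation (BP) decoding \cite{hu}.

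Variable nodes of degree two produce an error floor. A cycle whose variable nodes all have degree two is called a \emph{zigzag cycle}. It supports a nonzero codeword exactly when the alternating product of its labels, the \emph{cycle parameter} $\beta$, equals $1$. The \emph{cycle cancellation} of Poulliat, Fossorier and Declercq \cite{poulliat} chooses the labels so that $\beta\ne1$ on short cycles, in order to help the maximum-likelihood (ML) decoder.

Nozaki, Kasai and Sakaniwa \cite{nks} found that BP obtains only part of this benefit over memoryless binary-input output-symmetric (MBIOS) channels. They showed that a primitive $\beta$ is the best choice, and that even then BP fails on a zigzag cycle code whenever the sum of its log-likelihood ratios is not positive. From this they derived a lower bound of order $1/N$ on the symbol error rate, which does not decrease as more cycles are cancelled. They later added a decoding step on zigzag cycles and observed lower floors in simulations \cite{nks14}.

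These results leave two questions. Can an efficient decoder obtain the full benefit of the labels? If so, how low is the floor with the best labels? We answer them for a fixed field and for channels strictly below the BP threshold. We let the designer choose all cycle parameters freely, while the scaling of each column of $H$ is random, as it is in the ensembles of \cite{nks}.
\begin{itemize}
\item For random Tanner graphs with bounded degrees, all at least two, and for every labelling rule, an ML codeword is found with probability $1-\epsilon$ in $(N/\epsilon)^{O(1)}$ operations (Theorem~\ref{the:ml}). Hence the ML error floor is attained to any fixed order in $1/N$ in polynomial time.
\item For typical $(2,k)$-regular graphs with $k\ge3$ and $q\ge4$, cycle cancellation has a sharp limit at weight $\log_{k-1}N$. Below the limit all cycle parameters can even be made primitive. Above it, every labelling leaves many cycles with $\beta=1$ (Theorems~\ref{the:label} and~\ref{the:conv}).
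\item For these graphs, the optimal block and symbol error rates are $N^{-\zeta+o(1)}$ and $N^{-1-\zeta+o(1)}$, where
\begin{equation}
 \zeta=\log_{k-1}\frac{2^m-1}{(1+\mathfrak{B})^m-1}-1 \label{eq:zeta}
\end{equation}
and $\mathfrak{B}>0$ is the Bhattacharyya parameter of the channel. The labelling and the decoding both take polynomial time (Theorem~\ref{the:floor}).
\end{itemize}
The degree of the polynomial is large, and we do not propose the decoder for practical use.

For binary ensembles, Montanari \cite{montanari} found that the BP and ML floors have the same leading term. Exact ML decoding is easy on the erasure channel and for binary cycle codes \cite{edmonds}. In contrast, Apte et al.\ \cite{apte} proved that minimum-weight decoding of cycle codes is NP-hard for every $q>2$. They also gave a linear programming decoder which corrects a positive fraction of random errors. A recent preprint \cite{qldpc} treats minimum-weight decoding of general quantum LDPC codes in linear expected time. We know of no earlier result which gives ML decoding of non-binary ensembles over general MBIOS channels up to the BP threshold, or which determines the limit of cycle cancellation.

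Several of our tools have precedents. Local correction goes back to expander decoding \cite{sipser}, which was used after message passing in \cite{luby}. An objective which combines likelihood and syndrome appears in \cite{wadayama}. What we add is a penalty that grows as the error shrinks, matched to the number of subgraphs of each size. The converse uses a dichotomy between a growing set of path labels and its stabilizer, which is familiar from work on zero-sum cycles \cite{campbell}, together with a switching count \cite{wormald}.

Section~\ref{sec:pre} describes the model. Section~\ref{sec:ml} constructs the decoder. Section~\ref{sec:cc} determines the limit of cycle cancellation, and Section~\ref{sec:floor} derives the optimal error floor.

\section{Preliminaries \label{sec:pre}}
This section fixes the ensemble, the channel and the meaning of ``below the threshold.'' Constants may depend on the field, the degrees and the channel. Unless stated otherwise, $N$ is sufficiently large. We write w.h.p.\ for ``with probability $1-o(1)$.''

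\subsection{Code Ensemble}
For each $N$ we fix variable and check degrees in $\{2,\dots,\Delta\}$, whose edge-perspective distributions converge to $(\lambda,\rho)$ \cite{mct}. The Tanner graph $G$ is a uniformly random matching of the $E$ variable sockets with the $E$ check sockets. The labels of parallel edges are added in $H$. Put $\mu:=\lambda'(0)\rho'(1)$.

A \emph{labelling rule} assigns nonzero labels to the edges. It may depend on the whole graph and may be randomized. For $x\in\F_q^N$, we denote by $|x|$ the number of nonzero symbols, and by $u(x):=|Hx|$ the number of unsatisfied checks.

\subsection{Channel Model}
Fix an $\F_2$-linear representation $a\mapsto(a_1,\dots,a_m)$ of $\F_q$ by bits. Let $g_1,\dots,g_N$ be independent uniform elements of $\F_q^*$. These \emph{multipliers} are independent of the graph and the labels, and are known to the receiver. A uniformly random codeword $x^*$ is sent by transmitting the bits of $g_vx^*_v$, for $v=1,\dots,N$, over an MBIOS channel.

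The multipliers amount to a random scaling of the columns of $H$, which preserves every cycle parameter. The ensembles of \cite{nks} are invariant under such scaling, so their error rates are the same with and without multipliers.

Let $Z_{v,i}$ be the log-likelihood ratio of the $i$-th bit of the $v$-th symbol. Let $\mathfrak{B}:=\E[e^{-Z_{v,i}/2}]$ when the bit $0$ is sent. Averaging over the multiplier gives the Bhattacharyya parameter between any two distinct symbols,
\begin{equation*}
 B:=\frac{(1+\mathfrak{B})^m-1}{q-1}.
\end{equation*}
A given word at distance $t$ from $x^*$ is therefore at least as likely as $x^*$ with probability at most $B^t$.

By channel symmetry, the joint law of the likelihood ratios between $x^*+e$ and $x^*$ does not depend on $x^*$. The same holds for the clipped ratios used below, and for the errors of BP when ties count as errors. We take $x^*=0$ whenever we analyze these quantities.

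\subsection{BP Threshold}
\begin{definition}
The channel is \emph{below the threshold} if $\mu B<1$ and the error probability of density evolution with uniform labels tends to zero.
\end{definition}

Density evolution can succeed only if $\mu B\le1$ \cite{bennatan}. Thus, for the binary symmetric and Gaussian channels, both conditions hold at every noise level strictly smaller than the BP threshold. We use BP only through the following standard concentration statement.

\begin{lemma}\label{lem:bp}
Let the channel be below the threshold and let $\delta_1>0$. There are constants $I$ and $c_1>0$ such that, for every labelling rule, $I$ iterations of BP leave more than $\delta_1N$ wrong symbols with probability at most $e^{-c_1N}$.
\end{lemma}
\begin{IEEEproof}
On a tree, any two labellings differ by scalings of rows and columns. Row scalings do not affect the decisions, and column scalings are absorbed by the multipliers. Hence, if the neighborhood which determines the decision at $v$ is a tree, the error probability $f_v$ depends only on that unlabelled tree. Put $f_v=1$ otherwise. Density evolution gives $\E\sum_vf_v\le\delta_1N/3$ for a suitable $I$.

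Switching two edges changes $\sum_vf_v$ by $O(1)$. Given the graph and labels, the number of errors has mean at most $\sum_vf_v$, and it changes by $O(1)$ when the multiplier and outputs of one symbol change. Two applications of Azuma's inequality finish the proof.
\end{IEEEproof}

\section{Maximum-Likelihood Decoding over MBIOS Channel \label{sec:ml}}
The decoder starts from the output of BP and halves a bound on the number of errors in each of $O(\log N)$ stages. It then lists the nearby codewords. We first count the error patterns that it can meet.

\subsection{Words of Small Weight}
For a set $S$ of variable nodes, let $G[S]$ consist of $S$, all edges at $S$ and the adjacent check nodes. Components and connectedness of $S$ refer to $G[S]$. With degrees taken in $G[S]$, define
\begin{equation*}
 \chi(S):=\#\text{nodes}-\#\text{edges}=\frac12\sum_{\text{nodes}}(2-\deg),
 \qquad D(S):=\sum_{\text{nodes}}|\deg-2|.
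\end{equation*}
For a word $e$ with support $S$, we write $\chi(e):=\chi(S)$. Every leaf of $G[S]$ is a check which $e$ does not satisfy. Hence
\begin{equation}
 2\chi(e)\le u(e),\qquad D(S)+2\chi(e)\le2u(e),\qquad 2|\chi(S)|\le D(S)\le2\Delta|S|. \label{eq:leaf}
\end{equation}

\begin{lemma}\label{lem:sets}
For every $\mu_1>\mu$ there are $C_0\ge1$ and $\delta_0>0$ such that, for $1\le t\le\delta_0N$, the expected number of sets $S$ with $|S|=t$, $\chi(S)=\chi$ and $D(S)=D$ is at most $\mu_1^tC_0^D(N/t)^{\chi}$. In particular,
\begin{equation}
 \E\,\#\{S:|S|=t,\ \chi(S)=\chi\}\le e^{O(t)}(N/t)^{\chi}. \label{eq:crude}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Choose $p>\lambda'(0)$ and $p'>\rho'(1)$ with $pp'<\mu_1$. For a small constant $y\in(0,1)$, and with degrees taken in $G$,
\begin{equation*}
 \sum_vy^{\deg v-2}\le\frac{pE}{2},\qquad
 \sum_c\sum_{j\ge1}\binom{\deg c}{j}y^{|j-2|}\le\frac{p'E}{2}.
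\end{equation*}
Consider the sets for which $G[S]$ has $t'$ check nodes, and hence $a=t+t'-\chi$ edges. The $a$ sockets of $S$ are matched to a uniformly random set of $a$ check sockets. So the expected number of these sets is at most
\begin{equation*}
 y^{-D}\frac{(pE/2)^t}{t!}\frac{(p'E/2)^{t'}}{t'!}\binom{E}{a}^{-1}
 \le y^{-D}p^t(p')^{t'}\frac{a!}{(a+\chi)!}E^{\chi}\Bigl(1-\frac aE\Bigr)^{-a},
\end{equation*}
where we used $(t+t')!\le2^{t+t'}t!\,t'!$. For either sign of $\chi$ we have $a!/(a+\chi)!\le a^{-\chi}$ and $(E/a)^\chi\le\Delta^{|\chi|}(N/t)^\chi$. The last factor is at most $(1-\Delta\delta_0)^{-\Delta t}$, which is at most $(\mu_1/(pp'))^t$ for small $\delta_0$. Since $|\chi|\le D/2$ and $|t'-t|\le D/2$, summing over $t'$ proves the first claim. The second follows from \eqref{eq:leaf}.
\end{IEEEproof}

\begin{lemma}\label{lem:words}
For every $\mu_2>\mu$ there are $z,\delta\in(0,1)$, $C_1$ and $r_0$ with the following property. For each integer $r\in[r_0,\delta N]$ there is a set $\mathcal{G}_r$ of graphs, of probability at least $1-2e^{-r}$, such that for $r\le t\le\delta N$:
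\begin{enumerate}
\item[(a)] in every graph of $\mathcal{G}_r$, every $S$ with $|S|\le t$ satisfies $\chi(S)\ge-C_1t/\ln(N/t)$;
\item[(b)] for every labelling rule,
\begin{equation*}
 \E\Bigl[\mathbf{1}_{\mathcal{G}_r}\sum_{|e|=t}z^{u(e)}(t/N)^{\chi(e)}\Bigr]\le2\mu_2^t.
\end{equation*}
\end{enumerate}
Since codewords have $u=0$ and $\chi\le0$, (b) also bounds the expected number of codewords of weight $t$ on $\mathcal{G}_r$.
\end{lemma}
\begin{IEEEproof}
Apply Lemma~\ref{lem:sets} with $\mu<\mu_1<\mu_2$. By \eqref{eq:crude}, the inequality in (a) fails for a given $t\le\delta_0N$ with probability at most $e^{O(t)-C_1t}$. Choose $C_1$ so that these probabilities sum over $t\ge r$ to at most $e^{-r}$. This choice does not depend on $\delta\le\delta_0$.

Let $s_0$ be a constant chosen below. There are $(O(N))^{2s}$ possible zigzag cycles of weight $s$, and any $a\le E/2$ prescribed edges are present with probability at most $(2/E)^a$. So $G$ has $j=\lceil r/s_0\rceil$ node-disjoint zigzag cycles of weight at most $s_0$ with probability at most $C(s_0)^j/j!$. This is at most $e^{-r}$ for $r\ge r_0$. Let $\mathcal{G}_r$ be the set of graphs which satisfy (a) and have no such family.

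Fix a graph in $\mathcal{G}_r$, its labels, and a set $S$ with $|S|=t$. At most $2t/s_0$ components of $S$ are zigzag cycles. We count the words with support $S$ and a given set $U$ of unsatisfied checks. A check of degree two in $G[S]$ which is not in $U$ fixes the ratio of its two symbols. These checks link $S$ into classes, and one symbol determines its whole class. Each class contains a variable node of degree at least three, or touches a check of degree other than two, or touches $U$, or is a component forming a zigzag cycle. Hence there are at most $q^{\Delta D(S)+\Delta|U|+2t/s_0}$ such words.

Write $z=z_1z_2^2$ with $z_2:=1/(4C_0q^\Delta)$. By \eqref{eq:leaf}, $z^{u(e)}\le z_1^{u(e)}z_2^{D(S)+2\chi(S)}$. Summing over $U$ and using (a), we get
\begin{equation*}
 \sum_{e:\ \mathrm{supp}\,e=S}z^{u(e)}
 \le(4C_0)^{-D(S)}\Bigl[(1+z_1q^\Delta)^\Delta\,q^{2/s_0}\,z_2^{-2C_1/\ln(1/\delta)}\Bigr]^t.
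\end{equation*}
Choose $z_1$, $1/s_0$ and $\delta$ so small that the bracket is at most $\mu_2/\mu_1$. For each $D$ there are at most $D+1$ values of $\chi$. By Lemma~\ref{lem:sets}, the expectation in (b) is at most $\mu_2^t\sum_{D\ge0}(D+1)4^{-D}<2\mu_2^t$.
\end{IEEEproof}

\subsection{Local Search with a Growing Penalty}
Assume that $\mu B<1$. Let $\phi$ clip its argument to $[-M,M]$, and define the \emph{cost} of a word by
\begin{equation*}
 w(x):=\sum_{v=1}^N\sum_{i=1}^m(g_vx_v)_i\,\phi(Z_{v,i}).
\end{equation*}
When $x^*=0$ we have $\E[e^{-w(e)/2}]=B_M^{|e|}$, where $B_M\to B$ as $M\to\infty$ by dominated convergence. Fix $M$, $\mu_2>\mu$ and $\gamma>0$ with $\mu_2\max\{B,B_M\}\le e^{-3\gamma}$. Take the constants of Lemma~\ref{lem:words} and put $K_0:=2\ln(1/z)$.

\begin{lemma}\label{lem:cost}
Let $r_0\le r\le\delta N$ and $x^*=0$. Except with probability $2e^{-r}+O(e^{-\gamma r})$, the graph lies in $\mathcal{G}_r$ and every word $e$ of weight $t\in[r,\delta N]$ satisfies
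\begin{equation}
 w(e)+K_0u(e)+2\chi(e)\ln(N/t)\ge4\gamma t. \label{eq:cost}
\end{equation}
\end{lemma}
\begin{IEEEproof}
A word which violates \eqref{eq:cost} has $e^{2\gamma t-w(e)/2}z^{u(e)}(t/N)^{\chi(e)}>1$. By Lemma~\ref{lem:words}(b), the expected sum of these quantities on $\mathcal{G}_r$ is at most $\sum_{t\ge r}2e^{-\gamma t}$.
\end{IEEEproof}

\begin{definition}
For $1\le\tau\le N$, put $K:=K_0+\ln(N/\tau)$, $L:=\lceil2K/\gamma\rceil$ and
\begin{equation*}
 F(x):=w(x)+Ku(x).
\end{equation*}
A \emph{move} adds to $x$ a word whose support is connected and has size at most $\Delta^2L$. The \emph{stage at scale $\tau$} applies moves which lower $F$ by at least $\gamma$, in any order, until there is none.
\end{definition}

A given variable node lies in $e^{O(t)}$ connected sets of size $t$, so there are $Ne^{O(L)}=N^{O(1)}$ moves. The values of $F$ lie in an interval of length $O(N\log N)$. Hence a stage takes polynomial time.

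The next lemma is the main step. If an error pattern is cut into small pieces, each independent cycle costs at most $2K$ in penalties. Inequality \eqref{eq:cost} supplies $2\ln(N/t)$ for each such cycle, and $K$ is chosen so that the two amounts nearly agree.

\begin{lemma}\label{lem:stage}
There is a constant $\delta_1\in(0,\delta/2]$ such that, on the event of Lemma~\ref{lem:cost}, the following holds for all $\tau\in[r,\delta_1N]$. If the stage at scale $\tau$ starts from any word of weight at most $2\tau$, it ends at a word of weight less than $\tau$.
\end{lemma}
\begin{IEEEproof}
First, we bound the weight during the stage. We may assume $K\ge1$. Initially, and hence throughout, $F(x)\le2(mM+\Delta)K\tau$. If $t=|x|\in[\tau,\delta N]$, then $K\ge K_0+\ln(N/t)$, so \eqref{eq:leaf} and \eqref{eq:cost} give $F(x)\ge4\gamma t$. Thus $t\le C_2K\tau$ for a constant $C_2\ge2$. If $\delta_1$ is small, then $C_2K\tau+\Delta^2L\le\delta N$, so a move cannot jump from weight at most $C_2K\tau$ to weight above $\delta N$. By induction, $|x|\le C_2K\tau$ throughout the stage.

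Next, suppose that the stage ends at a word $x$ with support $S$ and weight $t\ge\tau$. Put $\theta:=\ln(N/t)$. Then $K_0\le K-\theta\le K_0+\ln(C_2K)$. Since $K\ge\ln(1/\delta_1)$, a small $\delta_1$ ensures that
\begin{equation}
 2C_1(K-\theta)\le\gamma\theta. \label{eq:match}
\end{equation}

We divide $S$ into connected \emph{pieces}. A component with fewer than $L$ variable nodes is one piece. Let $S'$ be the union of the other components. In each of them, take a rooted spanning tree of the graph in which variable nodes are adjacent when they share a check. Its degrees are at most $\Delta^2-1$. Repeatedly cut off a minimal set which consists of a node and its remaining descendants and has size at least $L$. Attach the final remainder to the last set cut off. These pieces have sizes between $L$ and $\Delta^2L$.

Setting $x$ to zero on one piece is a move. We apply each of these moves separately to $x$ and add up the changes. The changes in $w$ add up to $-w(x)$. Let a check $c$ of $G[S]$ touch $p_c$ pieces. Its total contribution to the changes in $u$ is at most
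\begin{equation*}
 2(p_c-1)-\mathbf{1}\{c\text{ is unsatisfied by }x\}.
\end{equation*}
Indeed, this is exact if $p_c=1$. If $p_c\ge2$, the contribution is at most $p_c$ for a satisfied check and at most $0$ for an unsatisfied one.

Each piece $S_i$ has $\chi(S_i)\le1$, and $S'$ contains at most $t/L$ pieces. Therefore
\begin{equation*}
 \sum_c(p_c-1)=\sum_{S_i\subseteq S'}\chi(S_i)-\chi(S')\le\frac tL-\chi(S').
\end{equation*}
Moreover, $u(x)\ge2\chi(S\setminus S')$ by \eqref{eq:leaf}, so $Ku(x)\ge K_0u(x)+2\theta\chi(S\setminus S')$. Hence the changes in $F$ add up to at most
\begin{align*}
 -w(x)-Ku(x)+\frac{2Kt}{L}-2K\chi(S')
 &\le-\bigl[w(x)+K_0u(x)+2\theta\chi(S)\bigr]+\gamma t-2(K-\theta)\chi(S')\\
 &\le-4\gamma t+\gamma t+\gamma t.
\end{align*}
The last step uses \eqref{eq:cost}, Lemma~\ref{lem:words}(a) for $S'$, and \eqref{eq:match}. There are at most $t$ pieces, so one of the moves lowers $F$ by at least $2\gamma$. This contradicts the end of the stage.
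\end{IEEEproof}

\subsection{The Decoder}
We count arithmetic operations and comparisons on real numbers. The likelihoods and their logarithms are given as input.

\begin{theorem}\label{the:ml}
Fix $m\ge1$, an ensemble as in Section~\ref{sec:pre}, and an MBIOS channel below the threshold, used with random multipliers. There are a constant $C$ and a decoder with the following property for every labelling rule, every $N$ and every $\epsilon\in(0,1/2]$. The decoder uses at most $(N/\epsilon)^C$ operations and outputs a list $\mathcal{L}$ of codewords. With probability at least $1-\epsilon$ over the code and the transmission, every codeword which is at least as likely as $x^*$ belongs to $\mathcal{L}$ and lies within distance $C\ln(1/\epsilon)$ of $x^*$. On this event, a most likely member of $\mathcal{L}$ is an ML codeword.
\end{theorem}
\begin{IEEEproof}
Put $r:=\lceil C'\ln(1/\epsilon)\rceil$ with $C'$ large, and let $c_0\le\delta_1$ be a small constant. If $r>c_0N$ or $N$ is bounded, then $N=O(\ln(1/\epsilon))$ and we list all codewords. Otherwise the decoder does the following.
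\begin{enumerate}
\item Run $I$ iterations of BP, as in Lemma~\ref{lem:bp}, to obtain a word $\hat x$.
\item Starting from $\hat x$, run the stages at scales $2^Jr,2^{J-1}r,\dots,r$, where $J$ is the largest integer with $2^Jr\le\delta_1N$. Call the result $x$.
\item List all codewords within distance $2r$ of $x$.
\end{enumerate}
By Lemmas~\ref{lem:bp}, \ref{lem:cost} and~\ref{lem:stage}, $|x-x^*|<r$ except with probability $e^{-\Omega(r)}$. In that case the list contains all codewords within distance $r$ of $x^*$.

We now bound the cost of Step 3. Let $x+d$ be a codeword with $|d|\le2r$. Each component of $d$ either touches one of the at most $\Delta r$ checks unsatisfied by $x$, or is itself a codeword. As the degrees are bounded, there are $e^{O(r)}$ possibilities for the sum of the components of the first kind. The other components add up to a codeword of weight at most $2r$. Let $Y$ be the number of such codewords. We find the connected ones in $Ne^{O(r)}$ operations. We obtain the rest by adding one disjoint connected codeword at a time, in time polynomial in $N$ and $Y$.

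Codewords have $\chi\le0$, so \eqref{eq:crude} gives $\E Y\le e^{O(r)}$. By Markov's inequality, Step 3 needs only $N^{O(1)}e^{O(r)}$ operations, except with a further probability $e^{-r}$. If this budget is exceeded, the decoder returns the empty list.

It remains to exclude codewords at distance at least $r$ which are at least as likely as $x^*$. For distances up to $\delta N$, Lemma~\ref{lem:words} bounds their probability on $\mathcal{G}_r$ by $\sum_{t\ge r}2(\mu_2B)^t=e^{-\Omega(r)}$.

For larger distances, let $x^*$ be uniform again, and let $\pi$ be its posterior law given all that the receiver knows. Let $p$ be the posterior probability that $|x^*-\hat x|>\delta_1N$. Lemma~\ref{lem:bp} gives $\E p\le e^{-c_1N}$. Suppose that $|x^*-\hat x|\le\delta_1N$, and that a codeword $x'$ with $|x'-x^*|>\delta N$ is at least as likely as $x^*$. Then $|x'-\hat x|>\delta_1N$, so $\pi(x^*)\le\pi(x')\le p$. However,
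\begin{equation*}
 \Pr\bigl(x^*\in\mathcal{L},\ \pi(x^*)\le p\bigr)\le\E\bigl[|\mathcal{L}|\,p\bigr]\le N^{O(1)}e^{O(r)-c_1N}\le e^{-r}
\end{equation*}
if $c_0$ is small. The total failure probability is $e^{-\Omega(r)}$, which is at most $\epsilon$ for large $C'$.
\end{IEEEproof}

\begin{corollary}\label{cor:ml}
Under the assumptions of Theorem~\ref{the:ml}, for every constant $A$ there are polynomial-time decoders whose average block and symbol error rates exceed the least possible ones by at most $N^{-A}$. This remains true after conditioning the graph and labels on an event of probability bounded away from zero, such as an expurgation of \cite{nks} with fixed parameters.
\end{corollary}
\begin{IEEEproof}
Make the optimal block or symbol decisions for the posterior restricted to $\mathcal{L}$. The probability of a correct decision drops by at most $\Pr(x^*\notin\mathcal{L})\le\epsilon$. Conditioning multiplies this bound by a constant. Take $\epsilon$ to be a small multiple of $N^{-A}$.
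\end{IEEEproof}

\section{Limit of Cycle Cancellation \label{sec:cc}}
By Corollary~\ref{cor:ml}, the labels may be designed for the ML decoder. In this section we determine how many cycles they can cancel. From now on the ensemble is $(2,k)$-regular with $k\ge3$, so that $\mu=k-1$. Put $\ell_0:=\log_{k-1}N$.

We regard the $n=2N/k$ checks as the vertices of a multigraph $\Gamma$ and the variable nodes as its edges. Then $\Gamma$ is a uniformly random pairing of $2N$ half-edges. The zigzag cycles of weight $s$ are its cycles of length $s$. Each half-edge $a$ carries a label $h(a)$. An edge traversed from half-edge $a$ to half-edge $a'$ has \emph{gain} $h(a')/h(a)$, and the gain of a walk is the product of the gains of its edges. Up to the choice of direction, the gain of a cycle is its cycle parameter.

Consider a closed walk of gain $1$. Let its $i$-th step start at half-edge $a_i$, and let $f_i$ be the gain of the first $i$ steps. For each $i$, add $f_{i-1}/h(a_i)$ to the symbol on the $i$-th edge. The two contributions at each visit to a vertex cancel, so the result is a codeword. It is nonzero if some edge is traversed exactly once. Conversely, each component of the support of a codeword has no leaves, and is either a cycle of gain $1$ or has $\chi<0$.

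A subgraph without leaves has $D=-2\chi$. By Lemma~\ref{lem:sets}, for every $\mu_1>k-1$, the expected number of such subgraphs with $t\le\delta_0N$ edges and $\chi=-j$ is at most
\begin{equation}
 \mu_1^t\,(C_0^2t/N)^j. \label{eq:leafless}
\end{equation}

\subsection{Labels with Primitive Cycle Parameters}
\begin{theorem}\label{the:label}
Fix $k\ge3$, $m\ge2$ and $\eta\in(0,1)$. W.h.p.\ the random $(2,k)$-regular graph has a labelling, computable in polynomial time, in which every zigzag cycle of weight at most $(1-\eta)\ell_0$ has a primitive cycle parameter. The resulting code has minimum symbol distance greater than $(1-\eta)\ell_0$.
\end{theorem}
\begin{IEEEproof}
Put $s:=(1-\eta)\ell_0$ and $s':=(1-\eta/2)\ell_0$, and call a cycle \emph{short} if its length is at most $s$. For a connected subgraph, let $\nu=1-\chi$ be the dimension of its cycle space over $\F_2$. Choose $\mu_1$ with $\mu_1^{s'}\le N^{1-\eta/4}$, and sum \eqref{eq:leafless} over $j\ge1$ and $t<js'$, $t\le\ln^2N$. The sum is $o(1)$. So w.h.p.\ every connected subgraph without leaves and with $t\le\ln^2N$ edges satisfies
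\begin{equation}
 t\ge(\nu-1)s'. \label{eq:rank}
\end{equation}

Any connected union of short cycles can be built by adding cycles one at a time, each of which meets the current union and brings a new edge. After $j$ steps, $\nu\ge j$ and $t\le js$. By \eqref{eq:rank}, step $\lfloor2/\eta\rfloor+1$ cannot occur. Hence all such unions have $O(\log N)$ edges and satisfy \eqref{eq:rank}. In particular,
\begin{equation}
 \text{a connected union of $j$ short cycles has }\nu\le j. \label{eq:union}
\end{equation}

Consider a minimal linearly dependent family of $j$ short cycles over $\F_2$. Its union is connected and has $\nu\ge j-1$, and each edge of the union is covered at least twice. Thus $(j-2)s'\le js/2$, which forces $j=3$. Two distinct dependent triples have no common member. Indeed, two common members would make them equal, and one would make the other four cycles a minimal dependent family.

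Remove one cycle from each triple. The remaining cycles are independent. Within each component of their union, order them so that every initial union is connected. By \eqref{eq:union} and independence, each cycle has an edge which lies on no earlier cycle. Adjusting these edges in order, we can give these cycles any prescribed gains.

Let $\alpha$ be a primitive element. A cycle in no triple receives gain $\alpha$. The two remaining members of a triple share an edge, and their union has $\nu=2$. So the union consists of three paths $P_0,P_1,P_2$ with the same ends, where $P_0$ is the shared path. Give both $P_1P_0^{-1}$ and $P_0P_2^{-1}$ the gain $\alpha$. The removed cycle $P_1P_2^{-1}$ then has gain $\alpha^2$, which is primitive because $q-1$ is odd.

The short cycles can be listed in polynomial time. Since $q\ge4$, none of them has gain $1$. By \eqref{eq:rank}, a component of a codeword with $\chi<0$ has at least $s'$ edges. This proves the claim on the distance.
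\end{IEEEproof}

\subsection{Cycles Left by Every Labelling}
Fix $\eta\in(0,1)$, and put $\ell:=\lfloor(1+\eta)\ell_0\rfloor$ and $\ell_1:=\lfloor(1+\eta/2)\ell_0\rfloor$. For a constant $\iota=\iota(k)>0$, any fixed integer $R$, and a constant $\delta'=\delta'(k,R)>0$, the graph $\Gamma$ has the following standard properties w.h.p.
\begin{enumerate}
\item[(P1)] At least $\iota|X|$ edges leave each vertex set $X$ with $|X|\le n/2$.
\item[(P2)] Each vertex set $X$ with $|X|\le\delta'n$ spans at most $(1+\frac1{5R+5})|X|$ edges.
\item[(P3)] At most $\ln n$ vertices lie on cycles of length at most $2R+1$.
\end{enumerate}
For (P1), see \cite{bollobas}. Properties (P2) and (P3) follow from \eqref{eq:crude} by the first moment method. We fix $R\ge2/\iota$ so large that $\kappa:=(k-1-2/R)/(1+1/R)$ satisfies $\kappa^{1+\eta/2}>k-1$.

Call a subgraph $W$ of $\Gamma$ \emph{clean} if it has no cycle of length at most $2R+1$, all its degrees are $k$ or $k-1$, and its vertices of degree $k-1$ are at pairwise distance greater than $2R$ in $W$. We call these vertices \emph{deficient}.

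\begin{lemma}\label{lem:clean}
Assume (P1)--(P3), and put $C_3:=14k(R+1)$.
\begin{enumerate}
\item[(a)] In a clean $W$, at least $\iota|X|/4$ edges leave each set $X$ of at most half of its vertices.
\item[(b)] In a clean $W$, every ball of radius $\ell_1$ has more than $\delta'n$ vertices.
\item[(c)] Let $\xi>0$ be a sufficiently small constant. Every set of at most $\xi n$ edges is avoided by a clean subgraph which omits at most $C_3\xi n$ edges of $\Gamma$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Let $b$ edges of $W$ leave $X$. The balls of radius $R$ around the deficient vertices of $X$ are disjoint and have at least $R$ vertices each. Each ball lies in $X$ or contains one of the $b$ edges. So $X$ has at most $b+|X|/R$ deficient vertices, and (P1) gives $\iota|X|\le2b+|X|/R$.

(b) Let $X_i$ be the ball of radius $i\ge R$ around a given vertex. It is connected and has at least $R$ vertices, so at most $|X_i|/R$ of them are deficient. All edges of $W$ which meet $X_i$ lie within $X_{i+1}$. If $|X_{i+1}|\le\delta'n$, then two uses of (P2) give
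\begin{equation*}
 (1+1/R)|X_{i+1}|\ge(k-1/R)|X_i|-(1+1/R)|X_i|,
\end{equation*}
that is, $|X_{i+1}|\ge\kappa|X_i|$. The claim follows because $\kappa^{\ell_1-R}>n$.

(c) Let $U$ initially consist of the ends of the given edges and the vertices in (P3), so that $|U|\le3\xi n$. While $\Gamma-U$ has a path with at most $2R+1$ vertices which is joined to $U$ by at least two edges, add its vertices to $U$. Each step adds more spanned edges than vertices. After $j=\lceil6\xi n\rceil$ steps, $U$ would have at most $(2R+2)j$ vertices and span at least $|U|+j/2$ edges. For small $\xi$ this contradicts (P2). So the process stops earlier, and $\Gamma-U$ is the required subgraph.
\end{IEEEproof}

\begin{theorem}\label{the:conv}
Fix $k\ge3$, $m\ge1$ and $\eta\in(0,1)$. There is $c>0$ such that w.h.p.\ the random $(2,k)$-regular graph has the following property. Every labelling leaves at least $cN/\ln N$ zigzag cycles with $\beta=1$ and weight at most $(1+\eta)\ell_0$, no two of which share a variable node.
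\end{theorem}
\begin{IEEEproof}
Put $\xi_i:=(4C_3)^i\xi_0$ for $0\le i\le q$, where $\xi_0>0$ is a sufficiently small constant. Call a pairing \emph{exceptional} if it satisfies (P1)--(P3) and, for some labelling, a set $T$ of at most $\xi_0n$ edges meets the support of every nonzero codeword of weight at most $\ell$. We show that exceptional pairings have probability $o(1)$. Fix such a pairing, labelling and set $T$.

\emph{Step 1: choice of a subgroup and of test edges.}
Scaling the rows of $H$ does not change the code. Call a subgroup of $\F_q^*$ of index $i$ \emph{admissible} if, after some row scaling, all but $\xi_in$ edges have their gain in it. The whole group is admissible. Let $A$ be a minimal admissible subgroup, let $i$ be its index, and scale the rows accordingly. By Lemma~\ref{lem:clean}(c), some clean subgraph $W_1$ avoids $T$, has all its gains in $A$, and omits at most $\xi_{i+1}n/2$ edges.

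Choose $j:=\lfloor\xi_0n\rfloor$ \emph{test edges} of $W_1$ one after another. We require the ends of each to be at distance greater than $2R$ from the deficient vertices and from the ends of the earlier test edges. Since $N\ge3n/2$ and $\xi_0$ is small, there are at least $n$ choices at every step. Deleting the test edges leaves a clean subgraph $W$ which omits at most $\frac34\xi_{i+1}n$ edges.

\emph{Step 2: almost all pairs are joined with every gain.}
Call a pair $(v_0,v)$ of vertices of $W$ \emph{complete} if every element of $A$ is the gain of a walk in $W$ from $v_0$ to $v$ of length less than $\ell$. We claim that only $O(n^2/\ln n)$ pairs are incomplete.

Fix $v_0$, and let $Y_s(v)\subseteq A$ be the set of gains of the walks in $W$ from $v_0$ to $v$ of length at most $s$. The sum $\sum_v|Y_s(v)|$ is nondecreasing in $s$ and is at most $qn$. So for some $s$ with $\ell_1\le s<\ell$, all but $O(n/\ln n)$ vertices satisfy $Y_{s+1}(v)=Y_s(v)$. If two such vertices are joined by an edge $v\to v'$ of gain $f$, then inclusion in both directions gives
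\begin{equation}
 Y_s(v')=fY_s(v). \label{eq:transport}
\end{equation}
Partition the vertices of $W$ according to $Y_s(v)$, up to multiplication by elements of $A$. By \eqref{eq:transport}, only $O(n/\ln n)$ edges join different parts. By Lemma~\ref{lem:clean}(a), one part contains all but $O(n/\ln n)$ vertices. On this part write $Y_s(v)=\psi(v)Y$ with $\psi(v)\in A$. The set $Y$ is nonempty by Lemma~\ref{lem:clean}(b).

Let $A':=\{f\in A:fY=Y\}$. If we scaled each row $v$ of this part by $\psi(v)^{-1}$, then by \eqref{eq:transport} all but $\frac34\xi_{i+1}n+O(n/\ln n)$ edges of $\Gamma$ would have their gain in $A'$. A proper subgroup of $A$ has index at least $i+1$, so the minimality of $A$ forces $A'=A$. Hence $Y=A$, which proves the claim.

\emph{Step 3: counting.}
The ends of every test edge form an incomplete pair. Otherwise that edge and a walk in $W$ would form a closed walk of gain $1$. This would give a nonzero codeword of weight at most $\ell$ which avoids $T$.

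Let $P$ be the probability that the pairing is exceptional. Counting each exceptional pairing together with its possible sequences of test edges, we obtain at least $P\,(2N-1)!!\,n^j$ objects. Each object is determined by the following data.
\begin{itemize}
\item The other $N-j$ edges. There are $\binom{2N}{2j}(2N-2j-1)!!\le4^N(2N-1)!!\,N^{-j}$ choices.
\item The scaled labels, the subgroup $A$ and the subgraph $W$. There are $e^{O(n)}$ choices, and with the first item they determine the incomplete pairs.
\item The sequence of test edges. By Step 2 there are $(O(n^2/\ln n))^j$ choices.
\end{itemize}
Therefore $P\le e^{O(n)}(\ln n)^{-j}=o(1)$.

Consequently, w.h.p.\ and for every labelling, a maximal family of nonzero codewords of weight at most $\ell$ with disjoint supports has at least $\xi_0n/\ell$ members. Take one component of each. Since $\eta<1$, \eqref{eq:leafless} with $\mu_1$ close to $k-1$ shows that w.h.p.\ only $o(N/\ln N)$ subgraphs without leaves have $\chi<0$ and at most $\ell$ edges. All the other chosen components are cycles of gain $1$.
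\end{IEEEproof}

\section{Analysis of Error Floors \label{sec:floor}}
We now combine the decoder with the two theorems on labels. For a given graph, labelling and decoder, let $\mathrm{P}_{\mathrm{B}}$ and $\mathrm{P}_{\mathrm{s}}$ be the block and symbol error rates, averaged over the multipliers, the codeword and the noise. The exponent in \eqref{eq:zeta} satisfies $B^{\ell_0}=N^{-1-\zeta}$, and it is positive when $(k-1)B<1$.

\begin{theorem}\label{the:floor}
Fix $k\ge3$, $m\ge2$, and an MBIOS channel with $\mathfrak{B}>0$ which is below the threshold of the $(2,k)$-regular ensemble and is used with random multipliers. For every $\eta>0$, w.h.p.\ the graph has both of the following properties.
\begin{enumerate}
\item[(a)] A polynomial-time labelling and a polynomial-time decoder achieve
\begin{equation*}
 \mathrm{P}_{\mathrm{B}}\le N^{-\zeta+\eta},\qquad\mathrm{P}_{\mathrm{s}}\le N^{-1-\zeta+\eta}.
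\end{equation*}
\item[(b)] Every labelling and every decoder have
\begin{equation*}
 \mathrm{P}_{\mathrm{B}}\ge N^{-\zeta-\eta},\qquad\mathrm{P}_{\mathrm{s}}\ge N^{-1-\zeta-\eta}.
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $\eta'>0$ be small in terms of $\eta$ and $\zeta$.

(a) Use the labelling of Theorem~\ref{the:label} with $\eta'$, and arbitrary labels if its construction fails. Run the decoder of Theorem~\ref{the:ml} with $\epsilon=N^{-\zeta-2}$, and output a most likely member of the list. Apply Lemma~\ref{lem:words} with $r=\lfloor(1-\eta')\ell_0\rfloor$ and $\mu_2$ close to $k-1$. Let $\mathcal{G}$ be the event that the graph lies in $\mathcal{G}_r$ and satisfies the conclusion of Theorem~\ref{the:label}. It has probability $1-o(1)$.

On $\mathcal{G}$, and outside the failure event of Theorem~\ref{the:ml}, a wrong output is a codeword which is at least as likely as $x^*$ and lies at distance between $r$ and $O(\log N)$ from it. Hence
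\begin{equation*}
 \E\bigl[\mathbf{1}_{\mathcal{G}}\,N\mathrm{P}_{\mathrm{s}}\bigr]\le N\epsilon+\sum_{t\ge r}2t(\mu_2B)^t\le N^{-\zeta+\eta/2}.
\end{equation*}
Markov's inequality and $\mathrm{P}_{\mathrm{B}}\le N\mathrm{P}_{\mathrm{s}}$ give (a).

(b) By Theorem~\ref{the:conv}, every labelling has $J\ge cN/\ln N$ nonzero codewords $e_1,\dots,e_J$ with disjoint supports and weights at most $\ell=\lfloor(1+\eta')\ell_0\rfloor$. Write $x^*=x'+\sum_ib_ie_i$, where $x'$ is a uniform codeword and the $b_i$ are independent fair bits. Revealing $x'$ can only help the decoder.

The bits $b_i$ are then observed independently, each through at most $\ell$ uses of a symmetric binary-input channel with Bhattacharyya parameter $B$. By symmetry, the Chernoff information of this channel is $-\ln B$. So the least error probability for one bit and $\ell$ uses is \cite{chernoff}
\begin{equation*}
 p=B^{\ell+o(\ell)}=N^{-(1+\zeta)(1+\eta')+o(1)}.
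\end{equation*}
Therefore $\mathrm{P}_{\mathrm{B}}\ge1-(1-p)^J\ge Jp/2$ and $\mathrm{P}_{\mathrm{s}}\ge Jp/N$, which gives (b).
\end{IEEEproof}

\begin{discussion}
The lower bound of order $1/N$ in \cite{nks} concerns the ensemble average under BP. The scheme in (a) beats this order on average as well. Its block error rate tends to zero, and by Theorem~\ref{the:ml} the distance of an ML codeword from $x^*$ has an exponential tail, uniformly in $N$. So the average symbol error rate is $o(1/N)$.

For a fixed field, Theorems~\ref{the:label} and~\ref{the:conv} also show that the range of cycle cancellation does not depend on $q\ge4$ to first order. A larger field improves the exponent only through $B$.
\end{discussion}

\begin{discussion}
Theorem~\ref{the:floor} optimizes over all cycle parameters, but the multipliers are random. One may also design the multipliers to improve the binary image, as in \cite{poulliat}. Theorem~\ref{the:conv} still applies, and each $e_i$ has a nonzero multiple whose transmitted binary weight is at most $\ell m2^{m-1}/(q-1)$. Hence (b) holds for every fixed choice of multipliers if $B$ is replaced by $\mathfrak{B}^{m2^{m-1}/(q-1)}$ in the definition of $\zeta$. The floor thus remains polynomial in $N$. We have not determined its exact exponent in that setting, nor for irregular ensembles.
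\end{discussion}

\section{Conclusion}
For random LDPC codes with bounded degrees over a fixed field $\F_{2^m}$, with random multipliers and below the BP threshold, we have shown that an ML codeword can be found with probability $1-\epsilon$ in time polynomial in $N/\epsilon$. For typical $(2,k)$-regular graphs with $k\ge3$ and $m\ge2$, we have located the limit of cycle cancellation at weight $\log_{k-1}N$. Together these results give the optimal error floor exponent \eqref{eq:zeta} for these graphs and attain it in polynomial time. It remains open whether the running time can be made nearly linear in $N$.

\begin{thebibliography}{99}
\bibitem{gallager} R.~G. Gallager, \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.
\bibitem{davey} M.~Davey and D.~MacKay, ``Low-density parity check codes over GF($q$),'' \emph{IEEE Commun. Lett.}, vol.~2, no.~6, pp.~165--167, 1998.
\bibitem{hu} X.-Y. Hu, E.~Eleftheriou, and D.~Arnold, ``Regular and irregular progressive edge-growth Tanner graphs,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~1, pp.~386--398, 2005.
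\bibitem{poulliat} C.~Poulliat, M.~Fossorier, and D.~Declercq, ``Design of regular $(2,d_c)$-LDPC codes over GF($q$) using their binary images,'' \emph{IEEE Trans. Commun.}, vol.~56, no.~10, pp.~1626--1635, 2008.
\bibitem{nks} T.~Nozaki, K.~Kasai, and K.~Sakaniwa, ``Analysis of error floors of non-binary LDPC codes over MBIOS channel,'' \emph{IEICE Trans. Fundamentals}, vol.~E94-A, no.~11, 2011; arXiv:1106.2109.
\bibitem{nks14} T.~Nozaki, K.~Kasai, and K.~Sakaniwa, ``Message passing decoder with decoding on zigzag cycles for non-binary LDPC codes,'' \emph{IEICE Trans. Fundamentals}, vol.~E97-A, no.~4, 2014.
\bibitem{montanari} A.~Montanari, ``The asymptotic error floor of LDPC ensembles under BP decoding,'' in \emph{Proc. Allerton Conf. Commun., Control and Computing}, 2006.
\bibitem{edmonds} J.~Edmonds and E.~L. Johnson, ``Matching, Euler tours and the Chinese postman,'' \emph{Math. Programming}, vol.~5, pp.~88--124, 1973.
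\bibitem{apte} A.~Apte, S.~Chakrabarti, A.~Gu, S.~P. Jordan, O.~Parekh, R.~Shaydulin, J.~Watkins, N.~Yosri, and A.~Zalcman, ``Cycle codes and decoded quantum interferometry,'' arXiv:2609.40036, 2026.
\bibitem{qldpc} ``Minimum-weight decoding of general qLDPC codes with linear expected sequential time and logarithmic expected parallel time,'' arXiv:2612.37329, 2026.
\bibitem{sipser} M.~Sipser and D.~A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, pp.~1710--1722, 1996.
\bibitem{luby} M.~Luby, M.~Mitzenmacher, M.~A. Shokrollahi, and D.~A. Spielman, ``Improved low-density parity-check codes using irregular graphs,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~2, pp.~585--598, 2001.
\bibitem{wadayama} T.~Wadayama, K.~Nakamura, M.~Yagita, Y.~Funahashi, S.~Usami, and I.~Takumi, ``Gradient descent bit flipping algorithms for decoding LDPC codes,'' \emph{IEEE Trans. Commun.}, vol.~58, no.~6, pp.~1610--1614, 2010.
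\bibitem{campbell} R.~Campbell, J.~P. Gollin, K.~Hendrey, and R.~Steiner, ``Optimal bounds for zero-sum cycles. I. Odd order,'' arXiv:2406.19855, 2024.
\bibitem{wormald} N.~C. Wormald, ``Models of random regular graphs,'' in \emph{Surveys in Combinatorics, 1999}. Cambridge University Press, 1999, pp.~239--298.
\bibitem{mct} T.~Richardson and R.~Urbanke, \emph{Modern Coding Theory}. Cambridge University Press, 2008.
\bibitem{bennatan} A.~Bennatan and D.~Burshtein, ``Design and analysis of nonbinary LDPC codes for arbitrary discrete-memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~2, pp.~549--583, 2006.
\bibitem{bollobas} B.~Bollob\'as, ``The isoperimetric number of random regular graphs,'' \emph{European J. Combin.}, vol.~9, no.~3, pp.~241--244, 1988.
\bibitem{chernoff} H.~Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' \emph{Ann. Math. Statist.}, vol.~23, no.~4, pp.~493--507, 1952.
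\end{thebibliography}

\end{document}
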